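\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of local stability of the endemic equilibrium\\
in a cholera model with quarantine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lemos-Pai\~ao, Silva and Torres used center manifold theory to show that
the endemic equilibrium of their SIQRB cholera model is locally
asymptotically stable when the basic reproduction number $R_0$ is slightly
larger than one. We give a short elementary proof, valid for every $R_0>1$.
It compares the signs of the real parts of two expressions for one
component of an eigenvector. As an independent complement, we examine the
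optimal control theorem of the same paper. Existence, the formula for the
optimal control and uniqueness for small final time hold, but we show that
uniqueness fails for some positive parameters and a large final time.\newline

\noindent {\bf Keywords:} SIQRB cholera model, endemic equilibrium,
local asymptotic stability, positive real functions, optimal control.\newline

\noindent {\bf Mathematics Subject Classification 2020:} 34D20, 49K15, 92D30.
\end{abstract}


\section{Introduction}

Cholera spreads mainly through water contaminated with \textit{Vibrio
cholerae}, and recovery gives only temporary protection. Models of the
disease therefore contain two feedback loops: infected people replenish the
bacteria, and recovered people replenish the susceptible class.

The second loop can destabilize an endemic state. Hethcote, Stech and van
den Driessche \cite{HSD} found periodic solutions in cyclic epidemic models
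with a delay or with a chain of at least three removed classes. In
\cite{Shuai}, oscillations are observed numerically in a cholera model with
a fixed period of immunity. Sufficient conditions for stability in cyclic
models with disease fatalities are given in \cite{TD}, and the subject is
surveyed in \cite{Nakata}.

In \cite{LST}, Lemos-Pai\~ao, Silva and Torres introduce a SIQRB
(Susceptible--Infectious--Quarantined--Recovered--Bacteria) model. The main
result of their analysis of the model, \cite[Theorem~6]{LST}, is that the
endemic equilibrium, which exists for $R_0>1$, is locally asymptotically
stable when $R_0$ is near $1$. Their proof computes the spectrum at the
threshold, left and right null vectors, second derivatives of the vector
field and two bifurcation coefficients. It then applies a theorem of
Castillo-Chavez and Song \cite{CS}, which rests on center manifold theory.
The same method is applied to a variant of the model in \cite{Yemen}, and
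the study of a delayed version in \cite{Delay} relies on
\cite[Theorem~6]{LST}. We know of no other proof for this model.

Here we prove that theorem directly and remove the restriction that $R_0$
be near $1$ (Theorem~\ref{thm:main}). Suppose that the Jacobian has an
eigenvalue with nonnegative real part, and scale the eigenvector so that
its infectious component is $1$. The equation for the infectious class
forces the susceptible component to have positive real part. The equation
for the total population forces it to have negative real part. The only
outside result needed is the principle of linearized stability. No
determinant, Routh--Hurwitz condition or formula for the equilibrium enters
the stability argument.

The general devices are not new. Eliminating variables at a hypothetical
unstable eigenvalue is standard; see \cite{GC} for a recent use in network
SIRS models. Functions that preserve the right half-plane are the positive
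real functions of circuit theory \cite{Brune}. Our contribution is the
grouping of terms in \eqref{eq:s} and the estimate \eqref{eq:key}, which
handle quarantine, loss of immunity and disease deaths together.

The other central statement of \cite{LST}, its Theorem~8, concerns optimal
quarantine and asserts uniqueness of the optimal solution for any final
time. It cannot be proved in that generality: we give a counterexample
(Theorem~\ref{thm:two}), after proving the other assertions and uniqueness
for small final time (Proposition~\ref{prop:oc}). Uniqueness on short
horizons is well known for problems of this type; see, e.g., \cite{Freddi}.
Multiple optimal solutions have been found numerically in lockdown models
\cite{Caulkins} and rigorously in semilinear elliptic problems
\cite{Pighin}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis}
contains the whole proof of the stability theorem. Section~\ref{sec:oc},
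which is independent of it, treats the control problem.
Section~\ref{sec:num} returns to the numerical examples of \cite{LST}, and
Section~\ref{sec:conc} concludes.


\section{Model formulation}
\label{sec:model}

Let $S$, $I$, $Q$ and $R$ be the numbers of susceptible, infectious,
quarantined and recovered individuals, and let $B$ be the concentration of
bacteria. The model of \cite{LST} is
\begin{equation}
\label{eq:model}
\begin{cases}
S'=\Lambda-\dfrac{\beta B}{\kappa+B}S+\omega R-\mu S,\\[2mm]
I'=\dfrac{\beta B}{\kappa+B}S-(\delta+\alpha_1+\mu)I,\\[2mm]
Q'=\delta I-(\varepsilon+\alpha_2+\mu)Q,\\
R'=\varepsilon Q-(\omega+\mu)R,\\
B'=\eta I-dB.
\end{cases}
\end{equation}
The rates of recruitment $\Lambda$, natural death $\mu$, ingestion $\beta$,
shedding $\eta$ and bacterial death $d$ are positive, as is the half
saturation constant $\kappa$. The rates of quarantine $\delta$, recovery
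$\varepsilon$, loss of immunity $\omega$ and disease death
$\alpha_1,\alpha_2$ are nonnegative. These assumptions hold throughout.
We write
\[
a_1=\delta+\alpha_1+\mu,\qquad a_2=\varepsilon+\alpha_2+\mu,\qquad
a_3=\omega+\mu,\qquad R_0=\frac{\beta\Lambda\eta}{\mu\kappa d a_1}.
\]
The first equation of \eqref{eq:model} may be replaced by the sum of the
first four, which is the equation for the total population $N=S+I+Q+R$:
\begin{equation}
\label{eq:N}
N'=\Lambda-\mu N-\alpha_1I-\alpha_2Q.
\end{equation}


\section{Model analysis}
\label{sec:analysis}

\subsection{Equilibrium points}

An equilibrium is \emph{endemic} if its coordinates are nonnegative and
$I>0$. To be self-contained, we first reprove its existence
\cite[Proposition~5]{LST}.

\begin{proposition}[Existence of the endemic equilibrium]
\label{prop:EE}
Model \eqref{eq:model} has an endemic equilibrium
$E^*=(S^*,I^*,Q^*,R^*,B^*)$ if and only if $R_0>1$, and it is then unique.
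\end{proposition}

\begin{proof}
For $I>0$, the last four equilibrium equations are equivalent to
\[
Q=\frac{\delta}{a_2}I,\qquad R=\frac{\delta\varepsilon}{a_2a_3}I,\qquad
B=\frac{\eta}{d}I,\qquad S=\frac{\Lambda}{\mu R_0}+\frac{a_1}{\beta}I.
\]
By \eqref{eq:N}, the remaining equation $N'=0$ becomes
\begin{equation}
\label{eq:Istar}
\left[\mu\left(\frac{a_1}{\beta}+1+\frac{\delta}{a_2}
+\frac{\delta\varepsilon}{a_2a_3}\right)+\alpha_1
+\frac{\alpha_2\delta}{a_2}\right]I=\Lambda\left(1-\frac1{R_0}\right).
\end{equation}
Its unique solution is positive exactly when $R_0>1$.
\end{proof}

\subsection{Stability analysis}

We use the principle of linearized stability \cite[Theorem~4.7]{Khalil}: an
equilibrium of a $C^1$ vector field is locally asymptotically stable if all
eigenvalues of the Jacobian there have negative real part, and unstable if
one has positive real part. Recall also that $\re(1/z)>0$ whenever
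$\re z>0$.

\begin{theorem}[Local stability of the endemic equilibrium]
\label{thm:main}
For every $R_0>1$, the endemic equilibrium $E^*$ of \eqref{eq:model} is
locally asymptotically stable.
\end{theorem}

\begin{proof}
Let $\lambda=\beta B^*/(\kappa+B^*)>0$ and
$c=\beta\kappa S^*/(\kappa+B^*)^2>0$. Since $\eta I^*=dB^*$ and
$\lambda S^*=a_1I^*$,
\[
\frac{c\eta}{d}=\frac{cB^*}{I^*}=\frac{\kappa}{\kappa+B^*}\,a_1<a_1.
\]
Suppose that the Jacobian at $E^*$ has an eigenvalue $\chi$ with
$\re\chi\ge0$ and eigenvector $(s,i,q,r,b)\in\mathbb{C}^5$. Put
$p=\varepsilon+\alpha_2$ and $w=\chi+\mu$, so that $\re w>0$. Linearizing
the last four equations of \eqref{eq:model} and equation \eqref{eq:N} gives
\begin{gather}
(\chi+a_1)i=\lambda s+cb,\label{eq:lin1}\\
q=\frac{\delta i}{w+p},\qquad r=\frac{\varepsilon q}{w+\omega},\qquad
b=\frac{\eta i}{\chi+d},\label{eq:lin2}\\
w(s+i+q+r)=-\alpha_1i-\alpha_2q.\label{eq:lin3}
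\end{gather}
If $i=0$, then the eigenvector vanishes by \eqref{eq:lin2} and
\eqref{eq:lin3}. So we may take $i=1$. Then $|b|\le\eta/d$, and
\eqref{eq:lin1} yields
\begin{equation}
\label{eq:pos}
\lambda\re s\ge a_1-\frac{c\eta}{d}>0.
\end{equation}
On the other hand, \eqref{eq:lin2} and \eqref{eq:lin3} yield
\begin{equation}
\label{eq:s}
-s=1+\frac{\alpha_1}{w}+\delta\,\frac{1+h}{w+p},
\qquad\text{where}\quad h=\frac{\alpha_2}{w}+\frac{\varepsilon}{w+\omega}.
\end{equation}
Here $\re h\ge0$, and $|wh|\le\alpha_2+\varepsilon=p$ because
$|w|\le|w+\omega|$. Therefore
\begin{equation}
\label{eq:key}
|w+p|^2\re\frac{1+h}{w+p}=\re\big[(1+h)(\bar w+p)\big]
=\re w+p\re h+\big(p+\re(\bar wh)\big)>0.
\end{equation}
Thus \eqref{eq:s} gives $\re s\le-1$, which contradicts \eqref{eq:pos}.
Hence all eigenvalues have negative real part.
\end{proof}

\begin{remark}
The same equations recover the stability result
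\cite[Theorem~4]{LST} for the disease-free equilibrium
$(\Lambda/\mu,0,0,0,0)$. There $\lambda=0$ and $c\eta/d=R_0a_1$. If
$R_0<1$, then \eqref{eq:pos} is already a contradiction, which gives local
asymptotic stability. If $R_0>1$, then $(\chi+a_1)(\chi+d)=R_0a_1d$ has a
positive root. For this root, \eqref{eq:lin1}--\eqref{eq:lin3} have a
solution with $i=1$, which gives instability.
\end{remark}


\section{Optimal control problem}
\label{sec:oc}

Fix $T>0$ and nonnegative initial conditions. Let $\mathcal U$ be the set
of measurable functions $u:[0,T]\to[0,1]$, identified when equal almost
everywhere, and let $\|u\|$ denote the $L^2$ norm. The control system of
\cite{LST} is \eqref{eq:model} with $\delta$ replaced by $\delta u(t)$. We
write it as $X'=F(X,u)$, with $X=(S,I,Q,R,B)$. Given $W>0$, the problem is
\begin{equation}
\label{eq:ocp}
\min_{u\in\mathcal U}J_W(u),\qquad
J_W(u)=\Phi(u)+\frac W2\|u\|^2,\qquad \Phi(u)=\int_0^T(I+B)\,dt.
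\end{equation}
On the nonnegative orthant, each component of $F$ is nonnegative where the
corresponding variable vanishes, so solutions stay nonnegative. By
\eqref{eq:N} and $B'\le\eta N-dB$, they exist on $[0,T]$ and are bounded
independently of $u$ and $T$.

The arguments for the next two statements are standard (cf.\
\cite{FR,Freddi}).

\begin{lemma}
\label{lem:comp}
Every minimizing sequence $(u_j)$ for $J_W$ has a subsequence that
converges weakly in $L^2$ to a minimizer $u$, with $\|u_j\|\to\|u\|$ along
that subsequence.
\end{lemma}

\begin{proof}
The set $\mathcal U$ is weakly sequentially compact, and the states are
uniformly bounded and uniformly Lipschitz. So, along a subsequence, $u_j$
converges weakly to some $u\in\mathcal U$ and the states converge
uniformly. Since $F$ is affine in $u$, we can pass to the limit in the
integrated system. The limit is therefore the state of $u$, and
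$\Phi(u_j)\to\Phi(u)$. By weak lower semicontinuity of the norm, $u$ is a
minimizer. Then $J_W(u_j)\to J_W(u)$, which gives $\|u_j\|\to\|u\|$.
\end{proof}

\begin{proposition}[Existence, characterization and uniqueness for small $T$]
\label{prop:oc}
Problem \eqref{eq:ocp} has a minimizer. Every minimizer $u$, with state
$X$, satisfies
\begin{equation}
\label{eq:u}
u=\min\left\{\max\left\{0,\frac{\delta I(\psi_2-\psi_3)}{W}\right\},1\right\}
\end{equation}
almost everywhere, where $\psi$ solves the adjoint system
\[
\psi'=-(0,1,0,0,1)^\top-F_X(X,u)^\top\psi,\qquad\psi(T)=0.
\]
For fixed parameters, initial conditions and $W$, the minimizer is unique
if $T$ is small enough.
\end{proposition}

\begin{proof}
Existence follows from Lemma~\ref{lem:comp}. For $u\in\mathcal U$, put
$g_u=\delta I(\psi_2-\psi_3)$. Given $v\in\mathcal U$, the derivative $Y$
of the state in the direction $v-u$ solves
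\[
Y'=F_X(X,u)Y+\delta I(v-u)(0,-1,1,0,0)^\top,\qquad Y(0)=0.
\]
Hence $(\psi\cdot Y)'=-(Y_2+Y_5)-g_u\,(v-u)$. Integrating, we find that the
derivative of $J_W$ in this direction is $\int_0^T(Wu-g_u)(v-u)\,dt$. At a
minimizer this is nonnegative for all $v\in\mathcal U$. So $u$ is the $L^2$
projection of $g_u/W$ onto $\mathcal U$, which is \eqref{eq:u}.

For $T\le1$, states and adjoints are uniformly bounded. Gronwall's
inequality, applied first to the states and then to the adjoints, gives
$\|g_u-g_v\|_\infty\le CT\|u-v\|_\infty$, with $C$ independent of $u$, $v$
and $T$. By \eqref{eq:u}, two minimizers coincide if also $CT<W$.
\end{proof}

In \cite{LST}, uniqueness is extended to all $T$ on the grounds that the
problem is autonomous. This step fails. In the example below, a sustained
quarantine postpones most of the outbreak beyond time $T$, while a moderate
one achieves little. For a suitable price $W$, a high-effort and a
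low-effort strategy are both optimal.

\begin{theorem}[Failure of uniqueness]
\label{thm:two}
There are positive values of $T$, $W$ and all the model parameters, and
nonnegative initial conditions with $N(0)\le\Lambda/\mu$ and
$B(0)\le\Lambda\eta/(\mu d)$, for which \eqref{eq:ocp} has two minimizers
with different state trajectories.
\end{theorem}

\begin{proof}
\emph{Step 1: a reduced system.} Let $T=10^7$ and consider
\begin{equation}
\label{eq:red}
S'=-10SI,\qquad I'=\left(10S-1-\frac u{10}\right)I,\qquad
S(0)=1,\quad I(0)=e^{-8.9T}.
\end{equation}
Put $x(t)=\int_0^tI$. Then $S=e^{-10x}$, and integrating
$(S+I)'=-(1+u/10)I$ gives
\begin{equation}
\label{eq:x}
I+x<1.01,\qquad x'=I\ge\varphi(x):=1-e^{-10x}-1.1x.
\end{equation}
For $u\equiv1$ we have $I'\le8.9I$, so $x(T)\le1/8.9<0.12$.

We claim that $x(T)\ge0.9$ whenever $\|u\|^2\le T/4$. For such a control,
$\int_0^Tu\le T/2$ by the Cauchy--Schwarz inequality. Let $\gamma=10^{-4}$
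and $t_1=(1-\gamma)T$. If $x(t_1)\le\gamma$, then $S\ge1-10\gamma$ on
$[0,t_1]$, and
\[
\ln I(t_1)\ge-8.9T+(9-100\gamma)(1-\gamma)T-T/20>0.03T,
\]
contrary to \eqref{eq:x}. So $x(t_1)>\gamma$. The function $\varphi$ is
concave, with $\varphi(0)=0$ and $\varphi(0.9)>0.009$, so
$\varphi(x)\ge x/100$ on $[0,0.9]$. If $x(T)<0.9$, then \eqref{eq:x} gives
$x(T)\ge\gamma e^{\gamma T/100}=10^{-4}e^{10}>2$. This contradiction proves
the claim.

\emph{Step 2: the full system.} For $n\ge1$, take
\[
\delta=\tfrac1{10},\quad \alpha_1=\alpha_2=\varepsilon=1,\quad
\eta=d=\kappa=n,\quad\beta=10n,\quad\mu=\omega=\tfrac1n,\quad
\Lambda=\tfrac2n,
\]
with $S(0)=1$, $I(0)=B(0)=e^{-8.9T}$ and $Q(0)=R(0)=0$. For every control,
$N\le2=\Lambda/\mu$ and $B\le2=\Lambda\eta/(\mu d)$, and hence $|I'|\le45$.
From $(B-I)'=-n(B-I)-I'$ we get $|B-I|\le45/n$. Thus
$\beta B/(\kappa+B)=10I+O(1/n)$, and $(S,I)$ satisfies the equations
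\eqref{eq:red} up to errors $O(1/n)$, uniformly in $t$ and $u$. As $T$ is
fixed, Gronwall's inequality shows that $\Phi(u)\to2x(T)$ as $n\to\infty$,
uniformly in $u\in\mathcal U$. By Step~1, we can fix $n$ so large that
\begin{equation}
\label{eq:three}
\Phi(0)<2.1,\qquad\Phi(1)<0.3,\qquad
\Phi(u)>1.7\ \text{ whenever }\ \|u\|^2\le T/4.
\end{equation}

\emph{Step 3: the choice of $W$.} Let $A_-$ be the set of $W>0$ for which
some minimizer has $\|u\|^2\le T/4$, and let $A_+$ be the set of $W>0$ for
which some minimizer has $\|u\|^2\ge T/4$. These sets cover $(0,\infty)$.
Large $W$ belong to $A_-$, because a minimizer satisfies
$W\|u\|^2/2\le\Phi(0)$. Small $W$ belong to $A_+$ by \eqref{eq:three},
because then $J_W(1)<1.7$. Both sets are closed in $(0,\infty)$. Indeed, if
$W_j\to W>0$, then $J_{W_j}\to J_W$ uniformly on $\mathcal U$, so
minimizers of $J_{W_j}$ form a minimizing sequence for $J_W$, and
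Lemma~\ref{lem:comp} applies. By connectedness, there is
$W\in A_-\cap A_+$.

No minimizer has $\|u\|^2=T/4$, since for such a control \eqref{eq:three}
gives
\[
J_W(u)>1.7+\frac{WT}{8}>\frac34J_W(0)+\frac14J_W(1)\ge\min_{\mathcal U}J_W.
\]
So there are minimizers $u_-$ and $u_+$ with $\|u_-\|^2<T/4<\|u_+\|^2$.
Their costs are equal, so $\Phi(u_-)>\Phi(u_+)$ and their trajectories
differ.
\end{proof}


\section{Numerical examples}
\label{sec:num}

Two parameter sets are used in \cite[Section~5]{LST} for the 2010 outbreak
in Artibonite, Haiti. The full model has $R_0=8.2550$, and the sub-model
with $\omega=\delta=\varepsilon=\alpha_2=0$ has $R_0=35.7306$. Equation
\eqref{eq:Istar} gives $I^*\approx27.25$ and $I^*\approx32.22$,
respectively, in agreement with the values reported there. A result for
$R_0$ in an unspecified neighborhood of $1$ does not decide stability in
either case. Theorem~\ref{thm:main} shows that both equilibria are locally
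asymptotically stable.


\section{Conclusion}
\label{sec:conc}

The endemic equilibrium of the SIQRB model is locally asymptotically stable
whenever it exists, and a comparison of two real parts is enough to prove
it. We make no claim about global stability. The associated control problem
always has a solution, which is unique on short horizons but need not be
unique on long ones. The parameters of our counterexample were chosen for
ease of proof, and it does not decide uniqueness for the Haiti data.


\end{document}
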